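# Decision Procedures for Key and Linear Arithmetic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequality $x\le yz$ says that a table with $x$ rows can have a key made of two attributes with $y$ and $z$ values. We study conjunctions of linear arithmetic with the corresponding size conditions for any family of keys, which may overlap and may apply to different sets of rows. We show that satisfiability is decidable and 2NEXPTIME-complete. As a consequence, two-variable logic with counting, extended with keys over functional attributes and linear constraints on the sizes of finite unary predicates, is 3NEXPTIME-complete over both finite and arbitrary models. We also obtain that consistency of XML DTDs with arbitrary absolute multi-attribute keys and unary foreign keys is decidable, answering a question of Arenas, Fan and Libkin.

## 1 Introduction

Logics with counting are often decided by translating a formula into constraints on the sizes of its models. For two-variable logic with counting ($C^2$), these constraints are linear [13]. They stop being linear once an object can be identified by several attributes. If $x$ objects are told apart by two attributes that take $y$ and $z$ values, then $x\le yz$. In database terms, the two attributes form a *key*. We show that the resulting arithmetic remains decidable when any number of keys constrain the same attributes, and we determine its complexity.

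**Prequadratic constraints.** Linear arithmetic with atoms $x\le yz$ is called prequadratic. Givan, McAllester, Witty and Kozen [8] decided it in NEXPTIME. Raya, Hamza and Kunčak [15], motivated by sets with cardinalities and function images [18], placed the case $x\le y^n$ in NP. Cantone [4] recently proved the general case NEXPTIME-complete.

**Overlapping keys.** Product inequalities do not describe keys that share attributes. Take $k$ attributes with $y$ values each, and let every pair be a key. The inequalities permit $y^2$ objects, but that many exist only if there are $k-2$ mutually orthogonal Latin squares of order $y$. Larger keys give the maximal sizes of error-correcting codes. Our *key atoms* express these exact size conditions, and let each key apply to its own set of objects. Their conjunctions with linear arithmetic are 2NEXPTIME-complete (Theorems 1 and 3). Allowing functional dependencies as well makes them undecidable (Corollary 1).

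Overlap is the obstacle in a problem about XML. Consistency of a DTD with absolute keys and foreign keys is NP-complete when all of them are unary, and undecidable in general [7]. Arenas, Fan and Libkin [1] considered multi-attribute keys with unary foreign keys. They reduced the case of one key per element type to prequadratic constraints, and left decidability of the general case open. Theorem 5 settles it.

**Keys in logics with counting.** Keys have been added to the description logic DLR [3] and to guarded $C^2$ [10]. These logics cannot bound the size of a set, so they cannot force many objects to share a small stock of values. Keys have also been combined with nominals when the values lie in a separate concrete domain [11]. To our knowledge, no decision procedure was known for full $C^2$ with keys. We treat keys over functional attributes, together with linear constraints on finite unary predicates. Satisfiability and finite satisfiability are both 3NEXPTIME-complete (Theorem 4), compared with NEXPTIME for $C^2$ alone.

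**Techniques.** As in [8], we fix the small variables and let the others grow along a ray. We count local configurations, following Pratt-Hartmann's star-types [13, 14], and remove short cycles by edge switching in the manner of Erdős and Sachs [6]. The difficulty is that configurations must name individual elements of the small sets, so the number of equations grows with their sizes. We average over the permutations of those sets. This leaves a number of equations that depends only on the length of the input.

**Organization of the paper.** Section 2 defines the constraints and their normal form. Section 3 proves the upper bound, and Section 4 extends it to infinite sets. Section 5 proves the lower bound. Section 6 derives the results on $C^2$ and XML, and Section 7 lists open questions.

## 2 Background and Initial Analysis

### 2.1 Basic definitions and facts

**Key constraints.** Variables range over $\mathbb N$, and numbers are written in binary. A linear arithmetic formula is a Boolean combination of linear inequalities with integer coefficients.

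**Definition 1.** A *schema* $\Sigma$ consists of sorts $1,\dots,n$, a finite set $F$ of unary function symbols, a local condition, and finitely many keys.

- The *local condition* is a Boolean combination of atoms in one variable $a$, of the forms "$a$ has sort $i$", "$f(a)$ has sort $i$", $f(a)=a$, $f(a)=g(a)$ and $g(f(a))=a$.
- A *key* is a pair $(I,K)$, where $I$ is a set of sorts and $K\subseteq F$. It *applies* to the elements whose sort is in $I$. Two distinct such elements *violate* it if they agree on every $f\in K$.

A *model* is a set in which each element has one sort and each $f\in F$ is a total function, such that every element satisfies the local condition and no key is violated.

**Definition 2.** The *key atom* $\Sigma(x_1,\dots,x_n)$ holds if $\Sigma$ has a model with exactly $x_i$ elements of each sort $i$. A *key constraint* is a conjunction of key atoms and linear arithmetic formulae.

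For example, $x\le yz$ is a key atom with three sorts. Two functions send the first sort into the second and third, and form a key on the first.

**Linear systems.** Part (a) below follows from the decomposition theorem for polyhedra and Cramer's rule [16]. Part (b) combines [5] and [12]. Neither bound depends on the number of unknowns.

**Fact 1.** *Let $C\mathbf w=\mathbf d$ have $r$ equations and integer entries of absolute value at most $\Delta\ge2$.*

*(a) Every non-negative real solution is a sum $\mathbf p+\mathbf q$ of non-negative vectors with $\|\mathbf p\|_1\le r(r\Delta)^r$ and $C\mathbf q=\mathbf 0$.*

*(b) If there is a solution over $\mathbb N$, there is one in which the number of non-zero entries and their bit lengths are polynomial in $r$ and $\log\Delta$.*

**Tilings.** A domino system has a finite set $D$ of tiles, a distinguished tile $d_0$, and relations $D_h,D_v\subseteq D^2$. A *tiling* of a torus $\mathbb Z_m\times\mathbb Z_{m'}$, with $m,m'\ge2$, assigns tiles to cells so that $d_0$ is used and horizontal and vertical neighbours are related by $D_h$ and $D_v$.

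**Fact 2** ([2, Theorem 6.1.2]). *Fix a nondeterministic Turing machine in the one-tape normal form of [2]. From an input one can compute in polynomial time a domino system with two properties. If some torus has a tiling, the input is accepted. If the input is accepted within time and space $t$, every torus with sides at least $t+2$ has a tiling.*

The cited theorem prescribes an initial segment of one row instead of a single tile. To obtain our version, add a fresh copy of each tile of the segment, force each copy but the last to be followed by the next, and let $d_0$ be the first.

### 2.2 Normal Form of Constraints

**Lemma 1.** *Satisfiability of key constraints reduces in nondeterministic polynomial time to that of constraints $A\mathbf x=\mathbf b\wedge\Sigma(\mathbf x)$, where $\mathbf x$ lists every variable once.*

*Proof.* Guess truth values for the linear atoms and add slack variables. Give each key atom its own distinct copies of its variables. Put each remaining variable in an unconstrained atom with one sort. Finally, take the disjoint union of the schemas. Its local condition says that an element belonging to one schema satisfies that schema's condition, and is sent by that schema's functions into that schema's sorts. ∎

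Until the end of Section 4 we fix a constraint in normal form, of size $s\ge2$. It has at most $s$ sorts, functions, keys and equations, and its coefficients have absolute value at most $2^s$.

### 2.3 Local Configurations

A *fragment* is a sorted set in which all functions are defined on some elements, called *complete*, and none on the others. An element $a$ is *inner* if $a$ and all $f(a)$ are complete. We require that inner elements satisfy the local condition and that no two complete elements violate a key.

Some sorts of a fragment are declared *small*. Their elements form the *kernel* $Z$, which must be finite and consist of inner elements. A model with a choice of finite small sorts is thus a fragment. Let $G$ be the group of sort-preserving permutations of $Z$.

For complete elements $a,b$, write $F_{ab}=\{f\in F\mid f(a)=b\}$. We use the following notions.

- The **type** $t(a)$ describes the tuple consisting of $a$ and all $f(a)$. It records the sorts of the entries and the equalities between them, and it names the entries that lie in $Z$.
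- The **support** of $a$ for a key $(I,K)$ that applies to it is $\{f(a)\mid f\in K\}\setminus Z$. We call $a$ **pinned** if $a\in Z$ or one of its supports is empty. This depends only on $t(a)$.
- Distinct $a,b$ form an **edge** if one of them lies outside $Z$ and is an image of the other. The edge gives a **link** from $a$ to $b$ if $F_{ab}\ne\emptyset$ or $\{a\}$ is a support of $b$. Every edge gives at least one link.
- Suppose there is a link from $a$ to $b$. If there is also one from $b$ to $a$, its **kind** is $\kappa=(t(a),F_{ab},t(b),F_{ba})$. We call $\kappa$ *two-way* and write $\bar\kappa$ for the kind of the reverse link. Otherwise its kind is $(t(a),F_{ab})$ and is *one-way*. In that case $b$ is an image of $a$ outside $Z$, and the kind determines the sort of $b$, its *target sort*. In both cases the functions in $F_{ab}$ are called *outgoing*.
- The **star** of an inner element consists of its type and the set of kinds of the links starting at it.

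The group $G$ acts on types, kinds and stars by renaming kernel elements. We call the images *translates*. The action preserves sorts and being pinned.

**Lemma 2.** *(a) Distinct links starting at the same element have distinct kinds.*

*(b) If $M\ge2^s$ and $|Z|\le sM$, there are $M^{O(s)}$ possible kinds, in $s^{O(s)}$ orbits, and $M^{O(s)}$ pinned elements.*

*Proof.* (a) Let links from $a$ to $b$ and to $b'$ have the same kind. If $F_{ab}\neq\emptyset$, then $b=b'$. Otherwise the kind is two-way and $b$ has support $\{a\}$ for some key. Since $t(b)=t(b')$ and $F_{ba}=F_{b'a}$, the key applies to both elements and they agree on it. Hence $b=b'$.

(b) An orbit is determined by the sorts of at most $2s+2$ entries, equalities among them, and two subsets of $F$. It has at most $(|Z|+1)^{2s+2}$ members. For each key, at most $(|Z|+1)^s$ elements have empty support. ∎

## 3 Satisfiability of Key Constraints

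We now prove the upper bound. The procedure guesses a part of a model, together with numbers that describe how to complete it. As in the convex case of [15], it does not exhibit a solution. Sorts that are not small are called *large*.

**Theorem 1.** *Satisfiability of key constraints is in 2NEXPTIME.*

### 3.1 Certificates

Let $\mathbf w$ be a vector indexed by stars. Write $x_i(\mathbf w)$ for the total weight of the stars of sort $i$, and $d_\kappa(\mathbf w)$ for that of the stars containing $\kappa$. We call $\mathbf w$ *balanced* if $d_\kappa(\mathbf w)=d_{\bar\kappa}(\mathbf w)$ for every two-way $\kappa$, and this number is even when $\kappa=\bar\kappa$. By Lemma 2(a), the vector counting the stars of a finite model is balanced.

A star is *available* in a fragment if it is a translate of the star of an unpinned inner element.

**Definition 3.** A *certificate* consists of a finite fragment $W$, a set $E\supseteq Z$ of inner elements, and vectors $\mathbf n,\mathbf h$ over $\mathbb N$ indexed by available stars. Let $\mathbf e$ count the stars of the elements of $E$. Call a kind *common* if $d_\kappa(\mathbf h)>0$, and *rare* otherwise. We require:

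- **(C1)** $\mathbf e+\mathbf n$ and $\mathbf h$ are balanced.
- **(C2)** $A\mathbf x(\mathbf e+\mathbf n)=\mathbf b$, $A\mathbf x(\mathbf h)=\mathbf 0$, and $x_i(\mathbf h)>0$ for every large sort $i$.
- **(C3)** $d_\kappa(\mathbf n)=0$ for rare $\kappa$, and every link of rare kind that starts in $E$ ends in $E$.

Only the non-zero entries of $\mathbf n$ and $\mathbf h$ are listed, with each star given by an element and a permutation. A certificate can be checked in time polynomial in its length and $s$. Theorem 1 therefore follows from Lemmas 4 and 5 below.

### 3.2 From Certificates to Models

Fix a certificate. An *assembly* is a multigraph, with loops allowed, that has the following properties.

1. Its vertices are the elements of $E$, labelled by their stars, and further vertices labelled by available stars.
2. Each edge either carries two-way kinds $\kappa$ and $\bar\kappa$ at its ends, or carries a one-way kind at one end and has a vertex of the target sort at the other.
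3. Each vertex carries every kind of its star exactly once, and no other kind.
4. The rare links that start in $E$ are edges, with the kinds they have in $W$. These edges are *old* and all others are *new*. No new edge meets $Z$.

**Lemma 3.** *An assembly without loops or parallel edges defines functions on its vertices that satisfy the local condition everywhere. If $a,a'$ violate a key, with common support $X$, then the edges joining $a$ or $a'$ to elements of $X$ contain a cycle of length at most 4 through a new edge.*

*Proof.* If the type labelling $a$ says that $f(a)$ is $a$ or a named kernel element, define $f(a)$ accordingly. Otherwise $f$ is outgoing in exactly one kind of the star of $a$. Let $f(a)$ be the other end of the edge carrying that kind at $a$.

This end has the prescribed sort. The graph is simple, so the equalities among $a$ and its images are also as prescribed. Thus each vertex has the type that labels it, and the edges of the resulting structure are those of the graph. On an edge $ab$, the set $F_{ab}$ is the outgoing set of the kind carried at $a$, or is empty if there is none. For $b\notin Z$ this holds by construction, and for $b\in Z$ it holds because the edge is old. Whether $\{b\}$ is a support of $a$ depends only on $t(a)$ and $F_{ab}$. Hence links, kinds and stars are also as labelled.

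The type of $a$ determines every atom of the local condition except $g(f(a))=a$. For $a\notin Z$, that atom holds exactly when $f(a)=g(a)=a$ or some two-way link from $a$ to an element $b$ has $f\in F_{ab}$ and $g\in F_{ba}$. So all atoms are determined by the orbit of the star, and the condition is inherited from an inner element of $W$. For $a\in Z$, each $f(a)$ lies in $E$ and is as in $W$, and its type records whether $g(f(a))=a$. The condition again holds.

Now let $a,a'$ violate $(I,K)$. There are four cases.

1. $X=\emptyset$. Both elements are pinned, so they lie in $E$. Their types name their $K$-values. They therefore violate the key in $W$, which is impossible.
2. $X=\{b\}$. Each of $a,a'$ is either $b$ or the end of a two-way link from $b$. The type of $b$, or the kind of that link, specifies each of its $K$-values as $b$ or as a named kernel element. Thus the star of $b$ exhibits the violation. A translate of this star occurs in $W$, which is impossible.
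3. $X=\{a,a'\}$. There is a two-way link from $a$ to $a'$, and its kind exhibits the violation. A translate of this kind occurs in $W$, which is impossible.
4. Otherwise $|X|\ge2$ and $X\not\subseteq\{a,a'\}$. Each $b\in X$ gives a path from $a$ to $a'$, of length 1 if $b\in\{a,a'\}$ and of length 2 through $b$ otherwise. At least two of these paths are distinct, so each of their edges lies on a cycle of length 3 or 4 formed by them. If all these edges were old, then $a,a'$ would lie in $E$ and have the same $K$-values as in $W$. So one of them is new. ∎

**Lemma 4.** *If there is a certificate, the constraint is satisfiable.*

*Proof.* Let $\lambda$ be a large integer. Take $E$ with the old edges, and add $n_S+\lambda h_S$ vertices for each star $S$. By (C2), the numbers of vertices of each sort solve $A\mathbf x=\mathbf b$. By (C3), the old edges account for all rare kinds. Since $\mathbf h$ is balanced, the reverse of a rare kind is rare, so they carry no common kind.

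By (C1), the occurrences of each common two-way kind can be paired with those of its reverse. Each common one-way kind occurs $O(\lambda)$ times, and its target sort has at least $\lambda$ vertices. Distribute its edges evenly among them. Common kinds belong to unpinned types and target sorts are large, so no new edge meets $Z$. We obtain an assembly whose degrees are bounded independently of $\lambda$, and in which each common kind is carried by at least $\lambda/2$ edges.

Let $c_j$ count the cycles of length $j$ that contain a new edge. Among assemblies with these vertices and degrees, choose one that minimizes $(c_1,c_2,c_3,c_4)$ lexicographically. We claim that this vector is zero.

Suppose that $c_\ell$ is its first non-zero entry. Take a new edge $ab$ on a cycle of length $\ell$, carrying $\kappa$ at $a$. For large $\lambda$, some edge $a'b'$ carrying $\kappa$ at $a'$ has both ends at distance at least 4 from $\{a,b\}$. Replace these edges by $ab'$ and $a'b$. The result is an assembly with the same degrees, and the chosen cycle is destroyed.

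A cycle using exactly one inserted edge has length at least 5. A cycle of length at most 4 using both consists of these two edges, a path from $a$ to $b$, and a path from $a'$ to $b'$. Each path formed a cycle with a removed edge, so the total length is at least $2\ell$. Thus $c_\ell$ decreases while the earlier entries stay zero, a contradiction.

The old edges form a simple graph, so the chosen assembly is simple. By Lemma 3, it defines a model. ∎

### 3.3 From Models to Certificates

**Lemma 5.** *If the constraint is satisfiable, it has a certificate of length $2^{s^{O(s^2)}}$.*

*Proof.* Let $V$ be a finite model whose sort sizes solve the linear part. For a number $M\ge2^s$ chosen below, declare small the sorts with at most $M$ elements. The proof has four steps.

**1) Averaging the equations.** Introduce an unknown $w_S$ for every translate $S$ of a star of $V$. Consider the equations

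$$A\mathbf x(\mathbf w)=\mathbf b,\qquad \sum_{S\text{ pinned}}w_S=P,\qquad \sum_{\kappa\in O}d_\kappa(\mathbf w)=\sum_{\kappa\in O}d_{\bar\kappa}(\mathbf w),\tag{1}$$

where $P$ is the number of pinned elements and $O$ ranges over the orbits of two-way kinds. The vector $\mathbf w$ counting the stars of $V$ is a solution.

By Lemma 2(b), there are $s^{O(s)}$ equations, with entries bounded by $M^{O(s)}$. Fact 1(a) gives $\mathbf w=\mathbf p+\mathbf q$, where $\mathbf q\ge\mathbf 0$ solves the homogeneous system and $\|\mathbf p\|_1\le M^\eta$. Here $\eta=s^{O(s)}$ is an integer, at least 2, that depends only on $s$.

There are at most $s$ sorts. We can therefore choose $M=2^{s\eta^j}$, with $0\le j\le s$, so that no sort size lies in $(M,M^\eta]$. Then $x_i(\mathbf q)>0$ for every large sort $i$.

**2) The vector $\mathbf h$.** The homogeneous system is rational, so it has a solution $\mathbf q'$ over $\mathbb N$ with the same non-zero positions as $\mathbf q$. Put

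$$h_S=2\sum_{\sigma\in G}q'_{\sigma S}.$$

The unknowns $w_S$ and $w_{\sigma S}$ have the same coefficients in (1), so $\mathbf h$ also solves the homogeneous system. It therefore vanishes on pinned stars and satisfies $A\mathbf x(\mathbf h)=\mathbf 0$. It is positive wherever $\mathbf q$ is. Since $\mathbf h$ is $G$-invariant, $d_\kappa(\mathbf h)$ is constant on each orbit. The last equations of (1) then give $d_\kappa(\mathbf h)=d_{\bar\kappa}(\mathbf h)$ for each individual kind. All entries are even, so $\mathbf h$ is balanced.

**3) The set $E$.** Let $H=\{S\mid h_S>0\}$, and let $E_0$ consist of the elements whose stars are outside $H$. It contains $Z$. Since $w_S=p_S$ outside $H$, we have $|E_0|\le M^\eta$.

Let $E$ be the closure of $E_0$ under links of rare kind. Every such link starts in $E_0$. If it is two-way, its reverse is rare and it ends in $E_0$. Otherwise it ends at an image of its start. Hence $|E|\le(s+1)M^\eta$.

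Let $\mathbf n$ count the stars of $V\setminus E$, all of which lie in $H$. Conditions (C1)–(C3) hold with $W=V$.

**4) Reducing the length.** Keep $E$ and the set of common kinds fixed, and regard $\mathbf n,\mathbf h$ as unknown vectors indexed by $H$. Impose (C1), (C2), and $d_\kappa(\mathbf h)\ge1$ for every common $\kappa$. Every solution has the same common kinds and satisfies (C3). With auxiliary variables for parity and slack, this is a solvable system of $M^{O(s)}$ equations with entries bounded by $M^{O(\eta)}$. By Fact 1(b), it has a solution with $M^{O(s)}$ non-zero entries, each of $M^{O(s)}$ bits.

Let $U$ consist of $E$ and, for each star now used, an element of $V$ whose star is a translate of it. Declare complete the elements of $U$ and the ends of links starting in $U$. Let $W$ consist of these elements and their images. Every element of $U$ is inner in $W$ and keeps its star. By Lemma 2, each starts $M^{O(s)}$ links. The certificate thus has length $M^{O(\eta+s)}\le2^{s^{O(s^2)}}$. ∎

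## 4 Satisfiability with Infinite Sorts

Some sentences of $C^2$ have only infinite models. To handle them, we allow a set of *free* sorts, whose variables do not occur in the linear part.

**Theorem 2.** *Given a constraint in normal form and a set of free sorts, one can decide in 2NEXPTIME whether $\Sigma$ has a countable model in which the other sorts are finite and satisfy the linear part.*

*Proof.* Guess which free sorts are infinite. The words small and large now refer only to the remaining sorts. We add to the certificate a set $\mathcal T$ of available stars. A kind is *open* if it is two-way and occurs in $\mathcal T$, or if it is one-way with an unpinned type and an infinite target sort. Open kinds are neither common nor rare, and are exempt from balance. We add one condition.

- **(C4)** The sorts of the stars in $\mathcal T$ are exactly the infinite sorts. The open two-way kinds are closed under reversal. Each key that applies to a star in $\mathcal T$ has a value of infinite sort there.

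**From certificates to models.** Build the finite graph of Lemma 4, ignoring open kinds. Whenever a vertex lacks an edge for an open kind of its star, join it to a fresh vertex labelled from $\mathcal T$. Choose a star containing the reverse kind in the two-way case, and a star of the target sort in the one-way case. In the limit we obtain a graph $\Gamma$ with no additional cycles, whose degrees are bounded independently of $\lambda$.

The only missing edges are one-way edges from fresh vertices to large sorts. Call them *back edges*, and add them one at a time. For a back edge from $a$, choose a target that

- is at $\Gamma$-distance more than 3 from $a$, and
- is not already the target of a back edge from a vertex within $\Gamma$-distance 2 of $a$.

The number of excluded targets is bounded independently of $\lambda$, so the choice is possible for large $\lambda$. The result is a simple assembly.

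Suppose that $a,a'$ violate a key with support $X$. The cycle given by Lemma 3 cannot lie in $\Gamma$. So a back edge joins, say, $a$ to some $b\in X$. As $b$ is an image of $a$, this edge starts at $a$, and $a$ is fresh. By (C4), $X$ contains an element $c$ of infinite sort. No back edge has target $c$, so each of $a,a'$ equals $c$ or is adjacent to it in $\Gamma$. They are thus within $\Gamma$-distance 2. Finally, $b$ is an image of $a'$. It is therefore $a'$, a $\Gamma$-neighbour of $a'$, or the target of a back edge from $a'$. Each possibility was excluded.

**From models to certificates.** Take a countable model. For any choice of finite small sorts, there are finitely many stars. Let $\mathcal T$ consist of the translates of those that occur infinitely often. These stars are unpinned, and (C4) follows from the pigeonhole principle and Lemma 2(a).

The elements with stars outside $\mathcal T$ form a finite set $V_0$. It contains all pinned elements, all elements of finite sorts, and both ends of every two-way link that is not open. Its star counts therefore satisfy (1) with the open orbits omitted. Apply the proof of Lemma 5 to these counts.

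In step 3, a rare link may now start outside $V_0$. It is then one-way and ends in a large sort, hence in $V_0$. So $|E|\le(s+1)^2M^\eta$. Let $\mathbf n$ count the stars of $V_0\setminus E$. Elements of $E\setminus V_0$ do not affect (C1) or (C2).

In step 4, keep in $\mathcal T$ one star for each infinite sort and each open two-way kind, and add representatives of these stars to $U$. The open kinds are unchanged, and so is the bound on the length. ∎

## 5 Hardness for Keys with Two Attributes

The bound of Theorem 1 is optimal. Product inequalities let us force a doubly exponential number and its square. With these sizes available, keys can force a grid.

**Theorem 3.** *Satisfiability of key constraints is 2NEXPTIME-hard, even if every key has at most two functions.*

### 5.1 Exact Large Products

Cantone [4, Lemma 3] showed that prequadratic constraints can force doubly exponential values. We use a variant in which each constraint relates only consecutive indices, since Section 6 needs this property. Let $S_\ell$ consist of $c_0=2$, $v_0=2u_0$ and, for $0\le j<\ell$,

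$$c_{j+1}\le c_jc_j,\quad t_j\le c_ju_{j+1},\quad v_{j+1}\le c_jt_j,\quad u_j=u_{j+1}+t_j,\quad v_j=t_j+v_{j+1}.\tag{2}$$

**Lemma 6.** *Values of $u_\ell,v_\ell$ extend to a solution of $S_\ell$ if and only if $v_\ell=2^{2^\ell}u_\ell$.*

*Proof.* Put $N_j=2^{2^j}$. Every solution has $c_j\le N_j$, so $t_j\le N_ju_{j+1}$ and $v_{j+1}\le N_jt_j$. The sum of these inequalities is $v_j\le N_ju_j$. If it is an equality, both are equalities, and $v_{j+1}=N_{j+1}u_{j+1}$. Induction from $j=0$ gives the claim.

Conversely, going down from $\ell$, set $c_j=N_j$, $t_j=N_ju_{j+1}$, $u_j=u_{j+1}+t_j$ and $v_j=N_ju_j$. ∎

### 5.2 Grids

Given a domino system, we define a key constraint $T(q,w)$. Indices $i,j$ range over $\{0,1\}$ and are added modulo 2. The sorts are $Q$, $X_{ij}$, $Y_{ij}$, and $(i,j,d)$ for $d\in D$. Write $P_{ij}$ for the union of the sorts $(i,j,d)$. There are four functions $f_{ij}$, all with values in $Q$.

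The linear part says that some element has tile $d_0$, and that

$$|Q|=|P_{ij}|=q,\qquad |X_{ij}|+q=|Y_{ij}|+q=w.$$

For all $i,j$, we impose the following keys.

1. Each of the four functions alone is a key on $P_{ij}$.
2. $\{f_{i0},f_{i1}\}$ is a key on $P_{ij}\cup X_{ij}$ and on $P_{i+1,j}\cup X_{ij}$. It is also a key on $(i,j,d)\cup(i+1,j,d')$ whenever $(d,d')\notin D_h$.
3. $\{f_{0j},f_{1j}\}$ is a key on $P_{ij}\cup Y_{ij}$ and on $P_{i,j+1}\cup Y_{ij}$. It is also a key on $(i,j,d)\cup(i,j+1,d')$ whenever $(d,d')\notin D_v$.

**Lemma 7.** *If $T(q,q^2)$ is satisfiable, some torus has a tiling. If the $2m\times2m$ torus has a tiling, then $T(m^2,m^4)$ is satisfiable.*

*Proof.* Let $w=q^2$. By counting, $(f_{i0},f_{i1})$ maps each of $P_{ij}$ and $P_{i+1,j}$ bijectively onto the complement in $Q^2$ of the image of $X_{ij}$. For $a\in P_{ij}$, let $\mathrm{right}(a)\in P_{i+1,j}$ be the element that agrees with $a$ on these two functions. Define $\mathrm{up}(a)\in P_{i,j+1}$ in the same way from $f_{0j},f_{1j}$. These maps are permutations of $\bigcup P_{ij}$, and the keys make them respect $D_h$ and $D_v$.

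Both $\mathrm{up}(\mathrm{right}(a))$ and $\mathrm{right}(\mathrm{up}(a))$ lie in $P_{i+1,j+1}$ and agree with $a$ on $f_{ij}$. They are equal by the first group of keys. Take $a_0$ with tile $d_0$, and give cell $(\alpha,\beta)$ the tile of $\mathrm{right}^\alpha(\mathrm{up}^\beta(a_0))$. This assignment is periodic in both directions, so it tiles a torus.

Conversely, take a tiling of $\mathbb Z_{2m}^2$. Let $P_{ij}$ consist of the cells with parities $(i,j)$, sorted by their tiles. Put $Q=\mathbb Z_m^2$ and

$$f_{ij}(\alpha,\beta)=\big(\lfloor(\alpha-i)/2\rfloor,\ \lfloor(\beta-j)/2\rfloor\big).$$

Each function is a bijection from each parity class to $Q$. A cell of $P_{ij}$ agrees with its right neighbour on $f_{i0},f_{i1}$, and with its upper neighbour on $f_{0j},f_{1j}$. Give the elements of $X_{ij}$ and $Y_{ij}$ the respective $q^2-q$ unused pairs of values, and choose the remaining function values arbitrarily. All keys hold. ∎

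*Proof of Theorem 3.* Apply Fact 2 to a machine running in doubly exponential time. Using two copies of $S_\ell$, express

$$q=2^{2^\ell}\cdot1\ \wedge\ w=2^{2^\ell}\cdot q\ \wedge\ T(q,w).\tag{3}$$

Choose $\ell\ge1$ so that $2\sqrt q$ exceeds the time and space bounds by at least 2. A polynomial $\ell$ suffices. By Lemmas 6 and 7, (3) is satisfiable exactly when the machine accepts. ∎

A *functional dependency* $f\to g$ on a union of sorts says that elements agreeing on $f$ also agree on $g$. Such dependencies are known to make DLR undecidable [3], and they have the same effect here.

**Corollary 1.** *Satisfiability is undecidable if schemas may also contain functional dependencies.*

*Proof.* Remove $X_{ij}$, $Y_{ij}$ and $w$ from $T$, and leave $q$ unconstrained. Impose $f_{i0}\to f_{i1}$ on $P_{0j}\cup P_{1j}$, and $f_{0j}\to f_{1j}$ on $P_{i0}\cup P_{i1}$. These dependencies hold in the model built in Lemma 7. With the first group of keys, they again define right and up. Now apply Fact 2 to a machine with an undecidable language. ∎

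## 6 Logical Consequences

### 6.1 Two-Variable Logic with Counting and Keys

A *keyed sentence* is a conjunction of a $C^2$ sentence, a linear arithmetic formula that may contain terms $|P|$ for unary predicates $P$, and statements $\mathrm{key}(P;R_1,\dots,R_m)$. Predicates that occur in terms $|P|$ must be finite. The binary predicates that occur in keys are called *attributes* and must be partial functions. The key says that no two distinct elements of $P$ have all of $R_1,\dots,R_m$ defined with the same values.

**Theorem 4.** *Satisfiability and finite satisfiability of keyed sentences are 3NEXPTIME-complete. Hardness holds without the arithmetic part and with at most two attributes per key.*

*Proof.* **Upper bound.** We give a nondeterministic exponential-time reduction to Theorems 1 and 2. Add to the $C^2$ part that each attribute $R$ is a partial function whose domain is a fresh predicate $D_R$. By the normal form of [13] (see also [14, Lemma 1]), we can compute in polynomial time a sentence

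$$\varphi^*=\forall x\forall y\,(x=y\vee\psi(x,y))\wedge\bigwedge_h\forall x\,\exists^{=C_h}y\,(Q_h(x,y)\wedge x\ne y),$$

with $\psi$ quantifier-free. It entails the $C^2$ part, and every model of that part with more than $\max C_h$ elements expands to a model of $\varphi^*$. Smaller models are guessed and checked directly. By the Löwenheim–Skolem theorem, only countable models matter.

Introduce functions $g_{h1},\dots,g_{hC_h}$ that enumerate the $Q_h$-successors of an element other than itself. For each attribute $R$, introduce a function $f_R$ that equals $R$ on $D_R$ and is the identity elsewhere. Let $k$ be the number of functions. For $a\ne b$ we have

$$Q_h(a,b)\iff\bigvee_jg_{hj}(a)=b,\qquad R(a,b)\iff f_R(a)=b.\tag{4}$$

Conversely, consider any set with these function symbols in which $a,g_{h1}(a),\dots,g_{hC_h}(a)$ are distinct for all $a$ and $h$. Label each element by a *1-type*, a truth assignment to the atoms in one variable. Call a pair $a\neq b$ *good* if the binary atoms between its members can be chosen so that (4) and $\psi$ hold in both directions. If all pairs are good, we obtain a model of $\varphi^*$. In it $R$ is functional, so $f_R$ agrees with $R$ on $D_R$.

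Call a pair *adjacent* if one member is an image of the other. Whether $a,f(a)$ is good depends only on the two 1-types and on the truth values given by (4) in both directions. These values are disjunctions of atoms $g(a)=f(a)$ and $g(f(a))=a$. So a local condition of exponential size expresses that all adjacent pairs are good, provided sorts determine 1-types.

For the other pairs we use kings and a court, as in [9]. Call two 1-types, possibly equal, *incompatible* if a non-adjacent pair with these 1-types is not good. A *king* is an element whose 1-type occurs at most $2k+1$ times. The 1-types of non-kings in a model are never incompatible. Indeed, among $2k+2$ elements of each 1-type, some pair with these 1-types is non-adjacent, since each element has at most $k$ images.

The *court* consists of the kings, their images, and one arbitrary element to keep the domain non-empty. It has exponential size. Guess its members and their 1-types, which of them are kings, and the images of the kings. Also guess the set $\Pi$ of 1-types of non-kings, and check that no two of them, possibly equal, are incompatible.

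Use a sort of size one for each court member, and one further sort for each 1-type in $\Pi$. The local condition states the distinctness requirements, makes adjacent pairs good, and fixes the images of the kings. For each king $c$, it also requires every $a\ne c$ of incompatible 1-type to be a guessed image of $c$ or to have $c$ as an image. These last requirements concern only the sorts of $a$ and its images. All pairs are now good.

Translate $\mathrm{key}(P;R_1,\dots,R_m)$ into the key $\{f_{R_1},\dots,f_{R_m}\}$ on the sorts satisfying $P$ and all $D_{R_j}$. Translate $|P|$ into a sum of sort sizes, and normalize the linear part as in Lemma 1. For arbitrary models, declare free those sorts from $\Pi$ that satisfy no counted predicate. The result has exponential size, and is satisfiable for some guess exactly when the sentence is.

**Lower bound.** Call a formula *basic* if it is a conjunction of statements $B\subseteq B'$, $f[B]\subseteq B'$, $|B|=1$, and keys with at most two functions on sets $B$. Here $B,B'$ are Boolean combinations of sets, and functions are total. After naming the Boolean combinations, a basic formula is a keyed sentence with no arithmetic part.

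We express (3), for $\ell=2^p-1$, by a basic formula of size polynomial in $p$ and the domino system. A polynomial $p$ then handles triply exponential time.

Use $p$ sets to give every element a binary *level* in $\{0,\dots,\ell\}$. For each copy of $S_\ell$, take disjoint sets for the four letters $c,t,u,v$. A variable with index $j$ counts the elements of level $j$ in the set for its letter. Split the equations of (2) into inequalities. We express each family of inequalities for all $j<\ell$ at once.

- If the right side is a sum, use one fresh function. It is a key on the elements counted on the left, and sends each to an element counted on the right for the same $j$.
- If the right side is a product, use two fresh functions that together form a key, each mapping into one factor for the same $j$.

An image determines $j$, so such functions exist exactly when all the inequalities hold. The requirement on $j$ says that a function changes the level by $0$, $1$ or $-1$, according to the letters of its argument and value. Each bit of the changed level is a Boolean combination of size $O(p)$. So polynomially many statements $f[B]\subseteq B'$ suffice.

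The remaining linear conditions of (3) are expressed by injections between disjoint unions of sets and singletons, with a disjoint copy for a repeated summand. The schema of $T$ is already basic once its sorts are read as disjoint sets.

If (3) is satisfiable, the formula has a finite model. Conversely, in any model the inequalities force all counted sets to be finite. This follows for $c_j$ by upward induction and then for $t_j,u_j,v_j$ by downward induction, first in the copy defining $q$ and then in the copy defining $w$. So any model yields a solution of (3). ∎

**Corollary 2.** *The following problems are 3NEXPTIME-complete.*

1. *Satisfiability of quantifier-free constraints on finite sets with cardinalities (QFBAPA) and direct and inverse images under unary functions, conjoined with keys.*
2. *Consistency and finite consistency of $\mathcal{ALCQIO}$ knowledge bases with keys over functional roles, where keys apply to named and unnamed individuals.*

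*Proof.* Both languages express basic formulas. Both translate into keyed sentences by naming each set term or concept with a unary predicate. ∎

The first language can describe a partial function of several arguments by treating its graph as a set with coordinate functions. Functionality, injectivity and cancellation laws are then keys. There is no restriction on repeated occurrences of function symbols.

### 6.2 XML Keys and Foreign Keys

In the setting of [1], a DTD gives each element type $\tau$ a regular expression for its children and a set of attributes. Each $\tau$-node has one value, from an infinite domain, for each of these attributes. An absolute key says that no two $\tau$-nodes in the document agree on a given set of attributes. A unary foreign key says that every value of $\tau.l$ is a value of $\tau'.l'$, and that $l'$ is a key of $\tau'$. A specification is *consistent* if some finite document satisfies it.

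**Theorem 5.** *Consistency of DTDs with arbitrary absolute multi-attribute keys and unary foreign keys is decidable in 2NEXPTIME.*

*Proof.* Let $x_\tau$ count the $\tau$-nodes. The vectors $(x_\tau)$ of conforming trees form the Parikh image of a context-free grammar of polynomial size. They are therefore defined by an existential linear arithmetic formula computable in polynomial time [17].

Add a variable $y_{\tau.l}\le x_\tau$ for each attribute, and the inequality $y_{\tau.l}\le y_{\tau'.l'}$ for each foreign key. For each $\tau$, add a key atom with one sort of size $x_\tau$ and, for each attribute $l$, a function from it into a separate sort of size $y_{\tau.l}$. The keys of this atom are those of $\tau$, including the ones required by foreign keys.

A document gives a solution, with $y_{\tau.l}$ the number of distinct values of $\tau.l$. Conversely, a solution gives a tree and attribute values that satisfy all keys, with $\tau.l$ ranging within $\{1,\dots,y_{\tau.l}\}$. If one of these values is unused, another is repeated, because $y_{\tau.l}\le x_\tau$. Replacing one repeated occurrence by the unused value preserves all keys. Eventually $\tau.l$ takes exactly the values $1,\dots,y_{\tau.l}$, and the foreign keys hold. Theorem 1 completes the proof. ∎

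## 7 Conclusion

Product inequalities are the size conditions of single keys. We have shown that linear arithmetic remains decidable when it is conjoined with the size conditions of any family of keys, at the cost of exactly one more exponential. This gives the complexity of $C^2$ with keys over functional attributes, and decides XML consistency with absolute multi-attribute keys and unary foreign keys.

Two questions remain. The XML problem is NEXPTIME-hard [4], which leaves a gap to Theorem 5. Our lower bound does not transfer, because it imposes keys on different, overlapping sets of rows. Our proof also uses that attributes are functions, and it does not cover keys over many-valued relations.
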